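# Sharp limits of coordinate selection for linear Bayesian inversion with product-form priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear inverse problems with Gaussian noise and product-form prior, and posterior approximations that update only $r$ coordinates of the prior. We prove a lower bound on their Hellinger error, in expectation and in probability over the noise. It holds for every product prior, forward matrix and true signal, even if the coordinates and the reduced likelihood are chosen optimally after seeing the data. The bound depends only on the prior marginals and the column norms of the matrix. For symmetric unimodal marginals, such as the Laplace distribution, it is attained up to an absolute constant when the columns are orthogonal and the signal is zero. If the signal is drawn from the prior, a data-free choice of $2r$ coordinates has expected squared error at most an absolute constant times that of the best data-dependent choice of $r$. For a Laplace prior at the universal lasso threshold and $d$ columns of equal norm, a small expected error permits discarding only $O(\log^2 d)$ coordinates, however sparse the signal is. We also bound the acceptance rate of the associated pseudo-marginal sampler.

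**Keywords:** Bayesian inverse problems, coordinate selection, lower bounds, Laplace prior, pseudo-marginal MCMC.

## 1 Introduction

Many reconstruction tasks in signal and image processing lead to the model

$$y=Ax_{\rm true}+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_m),\tag{1}$$

where $A\in\mathbb R^{m\times d}$ has columns $a_1,\dots,a_d$. Other nonsingular noise covariances are covered by whitening. Given a prior $\pi_0=\pi_{0,1}\otimes\dots\otimes\pi_{0,d}$ that does not depend on $y$, the posterior is

$$\pi(\mathrm dx)\propto\mathcal L(x)\,\pi_0(\mathrm dx),\qquad \mathcal L(x)=\exp\left(-\tfrac12\|y-Ax\|^2\right).\tag{2}$$

For sparse signals one often takes the Laplace prior $\pi_0(x)\propto\exp(-\sum_i\delta_i|x_i|)$.

To lower the cost of sampling (2), Flock, Dong, Uribe and Zahm [1] select an index set $\mathcal I$ and work with

$$\widetilde\pi(\mathrm dx)\propto\widetilde{\mathcal L}(x_{\mathcal I})\,\pi_0(\mathrm dx).\tag{3}$$

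For the Laplace prior and a suitable reduced likelihood $\widetilde{\mathcal L}$, they certify the Hellinger error by

$$H(\pi,\widetilde\pi)^2\le4\sum_{i\notin\mathcal I}h_i,\qquad h_i=\delta_i^{-2}\,\mathrm E_\pi\left[(\partial_i\log\mathcal L)^2\right].\tag{4}$$

This bound is small in their wavelet deblurring experiment. It is very large in their super-resolution experiment, although the image there has only 50 nonzero pixels out of 16384. One may hope that a sharper certificate, a better diagnostic or a better reduced likelihood would exploit such sparsity. We determine the best error that any of these improvements could reach.

The method of [1] descends from certified dimension reduction [2–4], which obtains upper bounds from functional inequalities. Cui and Zahm [5] gave a data-free version whose error is controlled on average over the data. The closest lower bounds we know are those of Li et al. [6]. They concern the Kullback–Leibler divergence with a Gaussian reference measure and a given subspace, and they involve moments of the posterior. It is also known that the Laplace-prior posterior does not inherit the sparse recovery rate of its mode [7]. That result concerns the distance to the true signal, whereas we ask whether the posterior itself can be compressed.

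We establish the following results.

- For every product prior, matrix and true signal, we bound the error of the best approximation (3) from below by a quantity $\Psi$ that can be computed without data. When $\Psi$ is large, all these approximations are nearly singular to the posterior with high probability.
- For symmetric unimodal marginals, we construct a selection rule that attains the bound in expectation, up to an absolute constant, for orthogonal columns and zero signal.
- For signals drawn from the prior, we show that adapting $\mathcal I$ to the data saves at most a factor two in its size, up to a constant factor in the expected error.
- We derive corresponding limits for the pseudo-marginal sampler of [1] and, for the Laplace prior, for the certificate (4).

Section 2 contains the lower bound and the matching construction. Section 3 treats the sampling algorithms, and section 4 the certificate. Examples follow in section 5 and conclusions in section 6. The proofs are collected in the appendix.

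## 2 Limits of coordinate selection

Throughout, the $\pi_{0,i}$ are arbitrary probability measures on $\mathbb R$ unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $T(t)=\min\{1,t\}$. The symbols $\mathbb P$ and $\mathbb E$ refer to the noise in (1), together with any further randomness that we specify.

### 2.1 Best posterior approximation

We use the normalization $H(\pi,\widetilde\pi)^2=1-\int\sqrt{\mathrm d\pi\,\mathrm d\widetilde\pi}$. The smallest error achievable with $r$ coordinates is

$$\mathcal E_r(y)=\min_{|\mathcal I|\le r}\ \min_{\widetilde{\mathcal L}}H(\pi,\widetilde\pi)^2 .$$

Both minimizers may depend on $y$.

Let $J=\mathcal I^c$ be the set of discarded indices, and let $\mathrm E_J$ integrate $x_J$ against the prior. Put

$$f=(\mathrm d\pi/\mathrm d\pi_0)^{1/2},\qquad\rho_J=\|\mathrm E_Jf\|_{L^2(\pi_0)}.$$

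If $\widetilde\pi=g(x_{\mathcal I})^2\pi_0$ with $g\ge0$, then $1-H(\pi,\widetilde\pi)^2=\langle\mathrm E_Jf,g\rangle$. The optimal choice is therefore $g=\mathrm E_Jf/\rho_J$. The approximation $\widetilde\pi^\dagger_{\mathcal I}$ that preserves the posterior marginal of $x_{\mathcal I}$ has $g=(\mathrm E_Jf^2)^{1/2}\ge\mathrm E_Jf$. Since $\rho_J$ decreases as $J$ grows, we obtain, as in [1, Proposition 1],

$$\mathcal E_r=1-\max_{|J|=d-r}\rho_J,\qquad H(\pi,\widetilde\pi^\dagger_{\mathcal I})^2\le1-\rho_J^2.\tag{5}$$

### 2.2 Bounding the error from below

Let $Z_i=\|a_i\|X_i$ with $X_i\sim\pi_{0,i}$, and let $Z_i'$ be an independent copy. Given a scalar observation $b$ with unit Gaussian noise, the log-likelihood ratio of these two draws is $(Z_i-Z_i')(b-\frac{Z_i+Z_i'}2)$. We define

$$F_i(b)=\mathrm E\,T\!\left((Z_i-Z_i')^2\Big(b-\tfrac{Z_i+Z_i'}2\Big)^2\right),\qquad\kappa_i=\inf_{b\in\mathbb R}F_i(b),\qquad q_i=\mathrm E\,T\big((Z_i-Z_i')^2\big),$$

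and, for $r\in\{0,\dots,d\}$,

$$\Psi(r)=\min\Big\{\sum_{i=1}^d(\kappa_ip_i+q_ip_i^3):\ p\in[0,1]^d,\ \sum_{i=1}^dp_i=d-r\Big\}.\tag{6}$$

Here $p_i$ represents the probability of discarding coordinate $i$. The cost $\kappa_i$ is paid even for the most favorable observation. The cubic term reflects how rarely the noise produces a nearly favorable one.

**Theorem 1.** *Consider (1) and (2) with any product prior, any $A$ and any $x_{\rm true}$. Let $0\le r\le d$.*

*(a) For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\mathcal E_r(y)\ge c\min\{1,\alpha^2\Psi(r)\}.$$

*In particular, $\mathbb E\,\mathcal E_r\ge c\min\{1,\Psi(r)\}$.*

*(b) If $\Psi(r)>0$, then $\mathbb E\,(1-\mathcal E_r)^2\le C\,\Psi(r)^{-1/6}$.*

*Proof.* Given in section A.1. □

Part (b) shows that the error tends to its largest possible value when $\Psi(r)\to\infty$. Neither part requires moments or log-concavity of the prior, or any condition on the angles between columns.

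The proof has to cover all $\binom dr$ index sets at once, and it has to exclude that the retained coordinates absorb the noise seen by the discarded ones. We first bound the error of every index set by a sum of single-coordinate terms. We then show that, whatever the other coordinates do, each term is unlikely to be small.

**Remark 1.** The proof uses only that $y$ is Gaussian with identity covariance, so its mean need not lie in the range of $A$. The lower bounds also hold for the total variation distance and the Kullback–Leibler divergence, since both dominate $H^2$.

### 2.3 Attaining the bound

We call a distribution *symmetric unimodal* if it is the law of $SU$, where $S\ge0$ and $U\sim\mathrm{Unif}[-1,1]$ are independent. Examples are the centered Laplace, Gaussian, Cauchy and horseshoe distributions, and their mixtures with a point mass at zero. For this class the weights in (6) are truncated moments.

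**Lemma 2.** *If $\pi_{0,i}$ is symmetric unimodal, then $q_i\asymp\mathrm E\,T(Z_i^2)$ and $\kappa_i\asymp\mathrm E\,T(Z_i^4)$.*

*Proof.* Given in section A.2. □

**Theorem 3.** *Let all $\pi_{0,i}$ be symmetric unimodal. If $A$ has orthogonal columns and $x_{\rm true}$ has at most $s$ nonzero entries, then $\mathbb E\,\mathcal E_{r+s}\le C\min\{1,\Psi(r)\}$. Consequently,*

$$\inf_{A,\,x_{\rm true}}\mathbb E\,\mathcal E_r\asymp\min\{1,\Psi(r)\},\tag{7}$$

*where $A$ ranges over matrices with the prescribed column norms and any number of rows.*

*Proof.* Given in section A.3. □

Thus, for these priors, denoising the zero signal is the most compressible problem up to an absolute constant.

### 2.4 Comparison with data-free selection

The lower bound is close to the error of a rule that never looks at the data.

**Proposition 4.** *For any product prior and any $A$, order the coordinates so that $q_1\ge\dots\ge q_d$. Then*

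$$\Psi(r)\ge\sum_{i>r}\Big(1-\frac ri\Big)^2q_i.\tag{8}$$

*If $x_{\rm true}\sim\pi_0$ independently of the noise, and $\mathcal I=\{1,\dots,n\}$ with $r<n\le d$, then*

$$\mathbb E\,H(\pi,\widetilde\pi^\dagger_{\mathcal I})^2\le\min\Big\{1,\sum_{i>n}q_i\Big\}\le\frac{C}{(1-r/n)^2}\,\mathbb E\,\mathcal E_r.\tag{9}$$

*Proof.* Given in section A.4. □

The first inequality in (9) is a derivative-free counterpart of the data-free bound in [5]. The second, with $n=2r$, limits the benefit of every data-dependent diagnostic.

## 3 Sampling algorithms

Algorithm 1 of [1] samples a distribution of the form (3). Theorem 1 therefore applies to it for every reduced likelihood, including the practical choice $\mathcal L(x_{\mathcal I},0)$.

Algorithm 2 of [1] is a pseudo-marginal method [8] and targets the exact posterior. It proposes a new $x_{\mathcal I}$ from a proposal density and draws $M$ fresh prior samples of $x_J$. The average of the $M$ likelihood values then enters the Metropolis–Hastings ratio. For this algorithm, approximation error turns into rejections.

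**Proposition 5.** *For any product prior, any $y$, any $|\mathcal I|\le r$ and any proposal density, the stationary acceptance rate of this algorithm is at most $M(1-\mathcal E_r(y))^2$. For fixed $M$ and $\Psi(r)>0$, its expectation under (1) is thus at most $CM\Psi(r)^{-1/6}$, even if $\mathcal I$ and the proposal depend on $y$.*

*Proof.* Given in section A.5. □

## 4 The certificate for the Laplace prior

For the Laplace prior set $\theta_i=\|a_i\|/\delta_i$. Lemma 2 gives

$$q_i\asymp\min\{1,\theta_i^2\},\qquad\kappa_i\asymp\min\{1,\theta_i^4\}.\tag{10}$$

The rule of Proposition 4 then keeps the coordinates with the largest $\theta_i$.

The constants in Theorem 1 are not optimized and are unsuitable for numerical use. For the certificate (4), a direct argument gives a usable constant.

**Proposition 6.** *Consider (1) and (2) with the Laplace prior and $\theta_1\ge\dots\ge\theta_d$. For every $A$ and $x_{\rm true}$,*

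$$\mathbb E\min_{|\mathcal I|\le r}\sum_{i\notin\mathcal I}h_i\ \ge\ \frac16\sum_{i>r}\Big(1-\frac ri\Big)^2\theta_i^2.$$

*If $x_{\rm true}\sim\pi_0$ independently of the noise, then $\mathbb E\sum_{i>r}h_i=\sum_{i>r}\theta_i^2$.*

*Proof.* Given in section A.6. □

One can therefore rule out a target for the expected certificate before collecting any data.

## 5 Examples

We write $k=d-r$ for the number of discarded coordinates. The tolerance $\tau$ is assumed smaller than the constant $c$ in the expectation bound of Theorem 1(a).

### 5.1 Columns of equal norm

Take a Laplace prior with common rate $\delta$ and columns of equal norm, as in periodic deblurring in the pixel basis. Then $\lambda=\delta/\|a_i\|$ is the lasso threshold in units of the noise level. Assume $\lambda\ge1$. By convexity, $p_i=k/d$ is optimal in (6), and (10) yields

$$\Psi(d-k)\asymp\frac{k}{\lambda^4}+\frac{k^3}{\lambda^2d^2}.$$

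For every such matrix and every signal, $\mathbb E\,\mathcal E_{d-k}\le\tau$ thus requires

$$k\le C\min\left\{\tau\lambda^4,\ (\tau\lambda^2d^2)^{1/3}\right\}.$$

With $c$ in place of $C$, this condition is sufficient for orthogonal columns and zero signal.

At the universal threshold $\lambda=\sqrt{2\log d}$, only $O(\log^2d)$ coordinates can be discarded. If $k/\log^2d\to\infty$, then $\mathcal E_{d-k}\to1$ in probability. Discarding half of the coordinates requires $\lambda\ge c\sqrt{d/\tau}$.

Exactly sparse priors face the same obstruction. Take unit columns, and let each $X_i$ be standard Laplace with probability $s/d$ and zero otherwise. Lemma 2 gives $\Psi(d-k)\asymp ks/d$, so at most $C\tau d/s$ coordinates can be discarded.

### 5.2 Decaying weights

For a Laplace prior with $\theta_i=i^{-\beta}$, $\beta>1/2$, and $1\le r\le d/3$, Theorem 1 and (8) give $\mathbb E\,\mathcal E_r\ge c_\beta r^{1-2\beta}$ for every signal. By (9), keeping the first $r$ coordinates achieves this rate for signals drawn from the prior. Hence a signal with few nonzero entries admits no faster rate than a dense prior draw.

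These two examples are consistent with the experiments in [1]. Their wavelet problem combines blurring with rates that grow with the level, while their super-resolution problem uses one rate for all pixels.

### 5.3 Role of the assumptions

Theorem 1 fails for dependent priors. Let $d\ge2$ and $A=I_d$, let the prior be uniform on $\{Ke_1,\dots,Ke_d\}$, and let $x_{\rm true}=Ke_j$. As $K\to\infty$, the posterior concentrates on $Ke_j$. Taking $\widetilde{\mathcal L}(x_j)=\mathbf 1\{x_j=K\}$ shows that $\mathbb E\,\mathcal E_1\to0$. The marginals, however, give $\Psi(1)\ge2(1-1/d)^4\ge1/8$ for $K\ge1$.

The theorem also fails if coordinates are replaced by general linear features. When all columns coincide, the single feature $\sum_ix_i$ represents the likelihood exactly.

## 6 Conclusions

For linear models with Gaussian noise and a fixed product prior, the column norms and prior marginals impose an error floor on coordinate selection. No true signal, diagnostic or reduced likelihood lowers the expected error below it. For symmetric unimodal marginals, (7) identifies the best case up to absolute constants.

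The gradient diagnostic of [1] can still be useful for finding coordinates where the signal is atypical for the prior. To get below the floor, however, one must change the prior or the form (3), for instance by letting the law of the discarded coordinates depend on the data. We do not claim that the exponent $1/6$ in Theorem 1(b) is optimal, and we have not treated nonlinear forward maps.

## Appendix A Proofs

Let $\varphi$ be the standard normal density. For a random variable $V$ put $|V|_T=(\mathrm E\,T(V^2))^{1/2}$. This functional is monotone in $|V|$, satisfies the triangle inequality, and obeys $|tV|_T\ge T(|t|)\,|V|_T$.

We use two published facts about a polynomial $P$ in independent uniform signs $\omega_1,\dots,\omega_K$.

- **Bonami's lemma** [9, Chapter 9]. If $\deg P\le k$, then $\mathrm EP^4\le9^k(\mathrm EP^2)^2$.
- **Sensitivity of quadratic threshold functions** [10, Theorem 1.2]. If $\deg P\le2$, then flipping one uniformly chosen sign changes $\mathbf 1\{P>0\}$ with probability at most $2K^{-1/4}$.

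### A.1 Theorem 1

For $a_i\ne0$, let $u_i=a_i/\|a_i\|$ and

$$b_i=u_i^\intercal\Big(y-\sum_{j\ne i}a_jx_j\Big).$$

As a function of $x_i$, the log-likelihood equals $-\frac12(b_i-\|a_i\|x_i)^2$ plus a constant. For $a_i=0$ we have $F_i\equiv0$, and we set $b_i=0$. The central quantity is

$$W_J(x,y)=\sum_{i\in J}F_i(b_i).$$

#### A.1.1 Resampling the discarded coordinates

Fix $x$, $y$ and $J$, and draw $z\sim\pi_0$. For $R\subset J$, let $x^R$ be $x$ with $x_R$ replaced by $z_R$, and put

$$\Delta_R=\log\mathcal L(x^R)-\log\mathcal L(x),\qquad\Delta_i=\Delta_{\{i\}}.$$

A *$\gamma$-random subset* of a set contains each element independently with probability $\gamma$. Let $D_\gamma(x)=\mathrm E_{z,R}\,T(\Delta_R^2)$, where $R$ is a $\gamma$-random subset of $J$.

**Lemma 7.** *For all $x,y,J$ and $\gamma\in(0,1]$,*

$$D_{\gamma/2}(x)+D_{\gamma/4}(x)\ge c\,T(\gamma W_J).$$

*Proof.* First fix $z$ and a set $S\subset J$. For $R\subset S$ and $\omega_i=\mathbf 1\{i\in R\}$, the quadratic form of $\log\mathcal L$ gives

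$$\Delta_R=\sum_{i\in S}\Delta_i\omega_i+\sum_{i<j}m_{ij}\omega_i\omega_j$$

with symmetric coefficients $m_{ij}$, $i,j\in S$. Let $v=(\Delta_i)_{i\in S}$ and $\bar m_i=\sum_{j\in S\setminus\{i\}}m_{ij}$. If $R$ is $p$-random in $S$, expanding in the centered variables $\omega_i-p$ and using orthogonality yields

$$\mathrm E_R\Delta_R^2\ge p(1-p)\|v+p\bar m\|^2.$$

Since $v=2(v+\bar m/4)-(v+\bar m/2)$, one of the values $p\in\{\frac14,\frac12\}$ satisfies $\|v+p\bar m\|\ge\|v\|/3$. For this value, $\mathrm E_R\Delta_R^2\ge\|v\|^2/48$.

A Bernoulli$(\frac14)$ variable is a product of two fair bits. In either case, $\Delta_R$ is therefore a polynomial of degree at most four in uniform signs. Bonami's lemma and the Paley–Zygmund inequality show that $\Delta_R^2\ge\|v\|^2/96$ with probability at least $9^{-4}/4$. Hence the sum of $\mathrm E_RT(\Delta_R^2)$ over both values of $p$ is at least $c\,T(\|v\|^2)$.

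Now let $S$ be $\gamma$-random in $J$ and let $z$ be random. Then $R$ is $p\gamma$-random in $J$. The variables $V_i=\mathbf 1\{i\in S\}T(\Delta_i^2)$ are independent, and $T(\|v\|^2)\ge1-\prod_{i\in J}(1-V_i)$. Thus

$$D_{\gamma/2}+D_{\gamma/4}\ge c\Big(1-\exp\Big(-\gamma\sum_{i\in J}|\Delta_i|_T^2\Big)\Big).$$

The difference of two independent copies of $\Delta_i$ is $(Z_i-Z_i')(b_i-\frac{Z_i+Z_i'}2)$. The triangle inequality gives $F_i(b_i)\le4|\Delta_i|_T^2$, and the claim follows. □

#### A.1.2 Anti-concentration

For the rest of section A.1, $\mathbb P$ is the joint law obtained by drawing $y$ from (1) and then $x$ from the posterior. Fix $i$ with $q_i>0$ and drop the index $i$ from $Z,F,q,b,u$. Put

$$\psi(\beta)=\mathrm E\,\varphi(\beta-Z),\qquad\sigma=(\log\psi)'.$$

**Lemma 8.** *Under $\mathbb P$, the variable $b$ has a density that is at most $5(1+|\sigma(\beta)|)$ at each $\beta\in\mathbb R$.*

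*Proof.* Write $y=tu+y_\perp$ with $y_\perp\perp u$, and condition on $y_\perp$. Then $t\sim\mathcal N(t_0,1)$ for some $t_0$. Let $v=u^\intercal\sum_{j\ne i}a_jx_j$, so that $b=t-v$.

The component of $y-Ax$ orthogonal to $u$ involves neither $t$ nor $x_i$. Integrating out $x_i$, we find that the posterior law of $v$ is proportional to $\psi(t-v)\nu(\mathrm dv)$, for a finite measure $\nu$ that does not depend on $t$. After substituting $t=v+\beta$, the conditional density of $b$ at $\beta$ is

$$\int\frac{\psi(\beta)\,\varphi(v+\beta-t_0)}{\int\psi(\beta+v-v')\,\nu(\mathrm dv')}\,\nu(\mathrm dv).\tag{11}$$

Let $l=(1+|\sigma(\beta)|)^{-1}$. The function $\log\psi(\beta)+\beta^2/2$ is a log-Laplace transform and hence convex. For $|w|\le l$ this gives

$$\psi(\beta+w)\ge\psi(\beta)\,e^{w\sigma(\beta)-w^2/2}\ge\psi(\beta)/e.$$

Partition $\mathbb R$ into intervals $Q$ of length $l$. For $v\in Q$, the denominator in (11) is at least $\nu(Q)\psi(\beta)/e$. Therefore (11) is at most

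$$e\sum_Q\sup_{v\in Q}\varphi(v+\beta-t_0)\le e\Big(\frac1l+\int|\varphi'|\Big)\le\frac5l.$$

Averaging over $y_\perp$ completes the proof. □

The score $\sigma$ can be large for multimodal priors. The next proof shows that the set where $F$ is small is then correspondingly short.

**Lemma 9.** *For all $\eta>0$, we have $\mathbb P(F(b)\le\eta^2q)\le55\eta$.*

*Proof.* We may assume that $\eta\le1/20$ and that the closed set $G=\{\beta:F(\beta)\le\eta^2q\}$ is nonempty. For $\beta,\beta'\in G$, the triangle inequality gives

$$T(|\beta-\beta'|)\sqrt q\le|(\beta-\beta')(Z-Z')|_T\le2\eta\sqrt q.$$

So $G$ is compact, and its diameter $l$ satisfies

$$l\le2\eta,\qquad|l(Z-Z')|_T\le2\eta\sqrt q.\tag{12}$$

Fix $\beta_0\in G$, put $Y=Z-\beta_0$, and let $\mu$ be a median of $|Y|$. For $\beta\in G$ we have $\psi(\beta)\ge\frac12\varphi(\mu+1)$. Moreover, $\sigma(\beta)=\mathrm E[(Z-\beta)\varphi(\beta-Z)]/\psi(\beta)$. Jensen's inequality, used as in [11], yields $e^{\sigma(\beta)^2/2}\le\varphi(0)/\psi(\beta)$. Hence $|\sigma|\le\mu+2$ on $G$, and Lemma 8 gives

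$$\mathbb P(b\in G)\le5(\mu+3)\,l.$$

It remains to show that $\mu l\le5\eta$. For $\mu\le2$ this follows from (12), so let $\mu>2$.

Write $Y=\mu S+\zeta$, where $S\in\{-1,1\}$ is a sign of $Y$ and $|\zeta|=\big||Y|-\mu\big|$. Primes denote the same quantities for $Z'$. Given $Y$, the number $\mu$ lies between $|Y|$ and $|Y'|$ with probability at least $\frac12$. On that event,

$$\tfrac12|Y^2-Y'^2|\ge\tfrac12|Y^2-\mu^2|\ge|\zeta|.$$

Since $F(\beta_0)=|(Y^2-Y'^2)/2|_T^2$, we get $|\zeta|_T^2\le2\eta^2q$, and so $|\zeta-\zeta'|_T\le3\eta\sqrt q$.

Let $\chi$ be the probability that $S\ne S'$. From $Z-Z'=\mu(S-S')+\zeta-\zeta'$ we obtain $\sqrt q\le\sqrt\chi+3\eta\sqrt q$, so $\sqrt\chi\ge\sqrt q/2$. Multiplying the same identity by $l\le1$ and using (12) gives

$$T(2\mu l)\sqrt\chi=|l\mu(S-S')|_T\le5\eta\sqrt q.$$

Thus $T(2\mu l)\le10\eta<1$, which means $\mu l\le5\eta$. □

#### A.1.3 Part (a)

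We first pass from single coordinates to a data-dependent set. Bounding order statistics through small-ball estimates without independence is an idea from [12, 13]. If $V\ge0$ satisfies $\mathbb P(V\le\eta^2)\le K\eta$ for all $\eta>0$, then every event $B$ satisfies

$$\mathbb E[V\mathbf 1_B]\ge\int_0^\infty\big(\mathbb P(B)-K\sqrt v\big)_+\mathrm dv=\frac{\mathbb P(B)^3}{3K^2}.\tag{13}$$

By Lemma 9 and $F_i\ge\kappa_i$, it follows with $c_1=1/(6\cdot55^2)$ that

$$\mathbb E[F_i(b_i)\mathbf 1_B]\ge c_1\big(\kappa_i\mathbb P(B)+q_i\mathbb P(B)^3\big).\tag{14}$$

This also holds if $q_i=0$, since then $F_i\equiv0$.

Let $J=J(y)$ be the first maximizer in (5) in a fixed ordering of the index sets. Write $W=W_J$ and $\Psi=\Psi(r)$, and assume $\Psi>0$, as otherwise there is nothing to prove. Suppose that $B=\{W\le t\}$ has positive probability. The numbers $p_i=\mathbb P(i\in J\mid B)$ are admissible in (6). Applying (14) to the events $B\cap\{i\in J\}$ and summing gives

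$$t\,\mathbb P(B)\ge\mathbb E[W\mathbf 1_B]\ge c_1\mathbb P(B)^3\,\Psi.$$

Therefore

$$\mathbb P(W\le t)\le\sqrt{t/(c_1\Psi)}\qquad\text{for all }t>0.\tag{15}$$

Next fix $y$. For $R\subset J$, the resampling formula for a conditional variance gives

$$1-\rho_J^2\ge1-\rho_R^2=\tfrac12\mathrm E_{\pi_0\otimes\pi_0}\big(f(x)-f(x^R)\big)^2=\tfrac12\mathrm E_{\pi\otimes\pi_0}\big(1-e^{\Delta_R/2}\big)^2.$$

We have $|1-e^{t/2}|\ge T(|t|)/3$ and $\mathcal E_r\ge(1-\rho_J^2)/2$. Averaging over $R$ and applying Lemma 7 with $\gamma=1$ yields

$$\mathcal E_r(y)\ge\tfrac1{72}\,\mathrm E_\pi[D_{1/2}+D_{1/4}]\ge c\,\mathrm E_\pi T(W).\tag{16}$$

Take $t=c_1\alpha^2\Psi/4$. By (15) and Markov's inequality, $\pi(W\le t)<\frac12$ with probability at least $1-\alpha$ over $y$. For such $y$, (16) gives $\mathcal E_r\ge c\,T(t)$, which is the first claim. The choice $\alpha=\frac12$ gives the bound in expectation. □

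#### A.1.4 Part (b)

Keep $J$ and $W$ as above and fix $y$. Let $\widetilde\pi=g^2\pi_0$ with $g=\mathrm E_Jf/\rho_J$, and put $w=f/g$. Then $\pi=w^2\widetilde\pi$ and $\rho_J=\mathrm E_{\widetilde\pi}w$. For fixed $x_{\mathcal I}$, the function $\log w$ is quadratic in $x_J$.

Let $K\ge1$ be an integer. Draw $x\sim\widetilde\pi$, $z\sim\pi_0$ and a $\frac1K$-random set $R\subset J$ independently. We claim that, for $t>0$,

$$\Pr\big(\mathbf 1\{w(x)>t\}\ne\mathbf 1\{w(x^R)>t\}\big)\le2K^{-1/4}.\tag{17}$$

We use Peres's random partition argument; see [9, Section 5.5]. Assign the indices in $J$ independently and uniformly to $K$ blocks. For $\omega\in\{-1,1\}^K$, let $x(\omega)$ take its entries from $z$ on the blocks with $\omega_k=-1$, and from $x$ elsewhere. Then $\log w(x(\omega))-\log t$ is quadratic in $\omega$. Let $\omega$ be uniform, and let $\omega'$ be $\omega$ with one uniformly chosen sign flipped. Given $x_{\mathcal I}$, the vectors $x_J$ and $z_J$ are independent prior draws, so $(x(\omega),x(\omega'))$ has the law of $(x,x^R)$. The sensitivity bound of [10] now gives (17).

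For $\Lambda>0$, integrating (17) over $t\in(0,2\Lambda)$ yields

$$\mathrm E\big|\min\{w(x),2\Lambda\}-\min\{w(x^R),2\Lambda\}\big|\le4\Lambda K^{-1/4}.$$

We have $w(x^R)=w(x)e^{\Delta_R/2}$. When $w(x)\le\Lambda$, the absolute value on the left is at least

$$w(x)\,\big|1-\min\{e^{\Delta_R/2},2\}\big|\ge\tfrac13w(x)\,T(\Delta_R^2).$$

Hence $\mathrm E_{\widetilde\pi}[w\mathbf 1\{w\le\Lambda\}D_{1/K}]\le12\Lambda K^{-1/4}$. For an integer $n\ge1$, apply this with $K=2n$ and $K=4n$, and use Lemma 7 with $\gamma=1/n$. We obtain

$$\mathrm E_{\widetilde\pi}[w\mathbf 1\{w\le\Lambda,\ W\ge n\}]\le C\Lambda n^{-1/4}.$$

Since $w^2\widetilde\pi=\pi$, we also have

$$\mathrm E_{\widetilde\pi}[w\mathbf 1\{w>\Lambda\}]\le1/\Lambda,\qquad\mathrm E_{\widetilde\pi}[w\mathbf 1\{W<n\}]\le\pi(W<n)^{1/2}.$$

Adding these three bounds with $\Lambda=n^{1/8}$ and squaring gives $\rho_J^2\le Cn^{-1/4}+2\pi(W<n)$. By (15),

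$$\mathbb E(1-\mathcal E_r)^2=\mathbb E\rho_J^2\le Cn^{-1/4}+C\sqrt{n/\Psi}.$$

For $\Psi\ge1$ take $n=\lceil\Psi^{2/3}\rceil$. For $\Psi<1$ the claim is trivial. □

### A.2 Lemma 2

Drop the index $i$ and put $\bar q=\mathrm E\,T(Z^2)$ and $\bar\kappa=\mathrm E\,T(Z^4)$. The triangle inequality gives $q\le4\bar q$ and $\kappa\le F(0)=|(Z^2-Z'^2)/2|_T^2\le4\bar\kappa$.

Given $Z$, we have $ZZ'\le0$ with probability at least $\frac12$, and then $|Z-Z'|\ge|Z|$. Hence $q\ge\bar q/2$.

The pair $(Z,Z')$ has the same law as $(-Z,-Z')$, and $\max\{|b-v|,|b+v|\}\ge|v|$. Thus $F(b)\ge F(0)/2$ for every $b$. Write $Z=SU$. For any $v\in\mathbb R$, the event $|U^2-v|<\frac18$ has probability at most $\frac12$. Given $S$ and $Z'$, we therefore have $|Z^2-Z'^2|\ge S^2/8$ with probability at least $\frac12$. It follows that

$$\kappa\ge\tfrac12F(0)\ge\tfrac14\mathrm E\,T(S^4/256)\ge\bar\kappa/1024.\qquad\square$$

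### A.3 Theorem 3

Let $\xi_i=u_i^\intercal\varepsilon$ for the nonzero columns, and use auxiliary independent standard normal variables for the zero columns. The $\xi_i$ are independent and standard normal. The posterior is a product measure. If $x_{{\rm true},i}=0$, its $i$-th likelihood factor is $L_{\xi_i}(\|a_i\|x_i)$, where $L_b(z)=e^{bz-z^2/2}$. For any $J$ disjoint from the support of $x_{\rm true}$,

$$1-\rho_J^2=1-\prod_{i\in J}\big(1-e_i(\xi_i)\big)\le\sum_{i\in J}e_i(\xi_i),\qquad e_i(b)=1-\frac{\big(\mathrm E\sqrt{L_b(Z_i)}\big)^2}{\mathrm E\,L_b(Z_i)}.\tag{18}$$

Observe that

$$e_i(b)=\min_{t\in\mathbb R}\mathrm E\big(1-t\sqrt{L_b(Z_i)}\big)^2\le\mathrm E\big(1-e^{bZ_i/2-Z_i^2/4}\big)^2.$$

Let $|b|\le1$, so that the exponent is at most $\frac14$. The last integrand is then at most $1$. For $|Z_i|\le1$ it is also at most $e^{1/2}(bZ_i/2-Z_i^2/4)^2\le b^2Z_i^2+Z_i^4$. On the other hand, its average over $b\sim\mathcal N(0,1)$ equals $2-2e^{-Z_i^2/8}$. In the notation of section A.2,

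$$e_i(b)\le\bar\kappa_i+b^2\bar q_i\quad(|b|\le1),\qquad\mathbb E\,e_i(\xi_i)\le2\bar q_i.\tag{19}$$

Let $p$ minimize (6). We construct a random set $J$ in three steps.

1. Put every index with $p_i>\frac14$ into $J$.
2. Pack the indices with $0<p_i\le\frac14$ greedily into groups of total $p$-mass between $\frac12$ and $\frac34$. The indices left over have total mass below $\frac12$.
3. From each group, put into $J$ the index that minimizes $V_i/p_i$, where $V_i=-\log\int_{|t|>|\xi_i|}\varphi(t)\,\mathrm dt$.

Then $|J|>\sum_ip_i-\frac12$, so $|J|\ge d-r$. By (19), an index from step 1 contributes at most $2\bar q_i\le128\,\bar q_ip_i^3$ to the expected sum in (18).

The $V_i$ are independent standard exponential variables, and $V_i\ge\int_{|t|\le|\xi_i|}\varphi\ge T(|\xi_i|)/2$. For an index $i$ in a group, the other members have mass at least $\frac14$. Given $\xi_i$, the index is therefore chosen with probability at most $\exp(-V_i/(4p_i))\le\exp(-T(|\xi_i|)/(8p_i))$. By (19),

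$$\mathbb E[e_i(\xi_i)\mathbf 1\{i\in J\}]\le\int_{\mathbb R}(\bar\kappa_i+b^2\bar q_i)e^{-|b|/(8p_i)}\mathrm db+2\bar q_ie^{-1/(8p_i)}\le C(\bar\kappa_ip_i+\bar q_ip_i^3).$$

Removing the support of $x_{\rm true}$ from $J$ leaves at most $r+s$ retained coordinates. Summing over $i$ and using (5), (18) and Lemma 2 gives $\mathbb E\,\mathcal E_{r+s}\le C\Psi(r)$. Since $\mathcal E_{r+s}\le1$, the first claim follows. The case $s=0$ and Theorem 1(a) give (7). □

### A.4 Proposition 4

Let $p$ be admissible in (6). For $r<n\le d$ we have $\sum_{i\le n}p_i\ge n-r$. By convexity,

$$\sum_{i\le n}p_i^3\ge(n-r)\Big(1-\frac rn\Big)^2\ge\sum_{r<i\le n}\Big(1-\frac ri\Big)^2.$$

Summation by parts then gives, for all $v_1\ge\dots\ge v_d\ge0$,

$$\sum_iv_ip_i^3\ge\sum_{i>r}\Big(1-\frac ri\Big)^2v_i.\tag{20}$$

This proves (8). In particular, $\Psi(r)\ge(1-r/n)^2\sum_{i>n}q_i$. The second inequality in (9) follows by averaging Theorem 1(a) over $x_{\rm true}$.

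For the first inequality, let $J=\{n+1,\dots,d\}$, and let $X,X'$ be independent prior draws. When $x_{\rm true}\sim\pi_0$, the density of $y$ cancels the normalizing constant in $f^2$. Evaluating the remaining Gaussian integral over $y$ gives

$$\mathbb E\rho_J^2=\mathrm E\exp\Big(-\frac18\Big\|\sum_{i\in J}a_i(X_i-X_i')\Big\|^2\Big)=\mathrm E_\xi\prod_{i\in J}\chi_i(\xi),$$

where $\xi\sim\mathcal N(0,I_m)$ and $\chi_i(\xi)=|\mathrm E\exp(\mathrm i\,\xi^\intercal a_iX_i/2)|^2\in[0,1]$. Hence

$$1-\mathbb E\rho_J^2\le\sum_{i\in J}\mathrm E_\xi(1-\chi_i)=\sum_{i\in J}\mathrm E\big(1-e^{-(Z_i-Z_i')^2/8}\big)\le\sum_{i\in J}q_i,$$

and (5) completes the proof. □

### A.5 Proposition 5

In this proof $x,x'$ denote values of the retained coordinates. Let $V$ be the average of the $M$ likelihood values at $x$, divided by its mean $\mathrm E_J\mathcal L$, and let $V'$ be the independent analogue at $x'$. The stationary law of the extended chain has density $V$ with respect to the product of the posterior marginal $\pi_{\mathcal I}$ and the law of the $M$ prior samples [8].

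Let $Q$ be the proposal density, $k(x,x')=\pi_{\mathcal I}(x)Q(x'|x)$ and $v(x)=\mathrm E\sqrt V$. The acceptance rate is

$$\iint\mathrm E\min\{k(x,x')V,\,k(x',x)V'\}\le\iint\sqrt{k(x,x')k(x',x)}\;v(x)v(x')\le\mathrm E_{\pi_{\mathcal I}}v^2,$$

where the last step is the Cauchy–Schwarz inequality. Subadditivity of the square root gives $v\le\sqrt M\,\mathrm E_Jf/(\mathrm E_Jf^2)^{1/2}$. Since $\pi_{\mathcal I}$ has density $\mathrm E_Jf^2$ with respect to the prior,

$$\mathrm E_{\pi_{\mathcal I}}v^2\le M\rho_J^2\le M(1-\mathcal E_r)^2.$$

Theorem 1(b) gives the bound in expectation. □

### A.6 Proposition 6

Fix $i$ with $a_i\ne0$. Write $y=tu_i+y_\perp$ and condition on $y_\perp$. Define

$$m(t)=-\frac{\mathrm d}{\mathrm dt}\log\int\mathcal L\,\mathrm d\pi_0.$$

Differentiation under the integral gives $m=\mathrm E_\pi[u_i^\intercal(y-Ax)]$ and $m'=1-\mathrm{Var}_\pi(u_i^\intercal Ax)$. Therefore

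$$h_i/\theta_i^2=m^2+1-m'.$$

The integrand $\mathcal L\pi_0$ is jointly log-concave in $(t,x)$. Marginals of log-concave functions are log-concave by Prékopa's theorem, so $m$ is nondecreasing.

Let $0<\eta\le1/\sqrt2$. On the set $B=\{t:h_i\le\eta^2\theta_i^2\}$, we have $|m|\le\eta$ and $m'\ge1-\eta^2+m^2$. Its Lebesgue measure thus satisfies

$$|B|\le\int_B\frac{m'(t)\,\mathrm dt}{1-\eta^2+m(t)^2}\le\int_{-\eta}^{\eta}\frac{\mathrm dv}{1-\eta^2+v^2}=\frac{2\arcsin\eta}{\sqrt{1-\eta^2}}\le3.15\,\eta.$$

The density of $t$ is below $0.4$. Hence $\mathbb P(h_i\le\eta^2\theta_i^2)\le\sqrt2\,\eta$, and this is trivially true for $\eta>1/\sqrt2$ as well.

Let $J(y)$ contain the indices of the $d-r$ smallest diagnostics, and put $p_i=\mathbb P(i\in J)$. By (13),

$$\mathbb E\sum_{i\in J}h_i\ge\frac16\sum_i\theta_i^2p_i^3,$$

and (20) gives the first claim.

If $x_{\rm true}\sim\pi_0$ and $x$ is a posterior draw, then $(x,y)$ has the law of $(x_{\rm true},y)$. So $y-Ax$ is standard normal, and $\mathbb E\,h_i=\theta_i^2$. □
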